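# INTEGER AND FRACTIONAL COVERS: BOUNDING THEIR RATIO BY THE OVERLAP OF THE COLUMNS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Balas proved that in an unweighted set covering problem with $n$ columns, the integer optimum is at most $B(n)=\frac1n\lfloor\frac{n+1}2\rfloor\lceil\frac{n+1}2\rceil$ times the fractional optimum. We ask whether this remains true for any number of columns, provided each column shares rows with at most $n-1$ others. We show that it does for all sufficiently large $n$, and determine the cases of equality. The result follows from a bound for arbitrary positive costs: if, in addition, no more than $\omega$ columns share rows pairwise, where $n$ is large and $(1-10^{-5})n\le\omega\le n$, then the ratio is less than $(n+2\omega+8)/12$. This bound is best possible to within $1/2$. For every $n$ and arbitrary positive costs we obtain the bound $B(n)+(1+\ln n)/4$.

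---

Consider the set covering problem

$$(C)\qquad z_C=\min\{cx\mid Ax\ge e,\ x\text{ binary}\}$$

and its linear relaxation

$$(F)\qquad z_F=\min\{cx\mid Ax\ge e,\ x\ge0\}.$$

Here $A$ is a 0-1 matrix without zero rows, $e$ is a vector of 1's, and $c$ is a vector of positive costs. The problem is *unweighted* if all costs are 1. Feasible solutions of (C) and (F) are *covers* and *fractional covers*, respectively.

The analysis of the greedy heuristic by Johnson [10], Lovász [11] and Chvátal [6] shows that $z_C/z_F\le H(d)$, where $d$ is the largest column sum and $H(d)=1+\frac12+\dots+\frac1d$. For unweighted problems with $d=3$, Berger and Holzman [4] recently found the sharp bound $3/2$. Balas [3] took the number $n$ of columns as the parameter, and proved for unweighted problems the sharp inequality

$$\frac{z_C}{z_F}\le B(n)=\frac1n\left\lfloor\frac{n+1}2\right\rfloor\left\lceil\frac{n+1}2\right\rceil. \tag{1}$$

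The value of $B(n)$ is $(n+2)/4$ for even $n$, and is larger by $1/(4n)$ for odd $n$.

A block diagonal matrix whose blocks have $n$ columns each also satisfies (1), however many blocks there are. This suggests that (1) may depend only on how many columns interact with any given one. Say that two columns *meet* if some row has a 1 in both, and let $G(A)$ be the graph on the columns whose edges are the pairs that meet. Does (1) hold whenever each column meets at most $n-1$ others?

The earlier results known to us give about $n/2$ for such matrices. The largest row sum $f$ is at most $n$, and $d\le2^{n-1}$ once repeated rows are removed. Thus $H(d)$ gives about $n\ln2$, and Hochbaum's bound $f$ [7] gives $n$. The bound $(f-1)(1-d^{-1/(f-1)})+1$ of Saket and Sviridenko [14] gives $(n+1)/2$. Since $G(A)$ is $n$-colorable, Lovász's theorem on $n$-partite hypergraphs [12] gives $n/2$. Aharoni, Holzman and Krivelevich [2] studied the ratio under colorability conditions in detail, and showed that $n$-colorability alone yields nothing better.

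In this paper we answer the question affirmatively for all sufficiently large $n$ (Theorem 3). For such $n$, every connected problem whose graph is not the complete graph on $n$ vertices has ratio strictly below $(n+2)/4$, even with arbitrary costs. This resembles the theorem of Brooks [5] on coloring. More precisely, when $n$ is large and the clique number is at most $\omega$, with $(1-10^{-5})n\le\omega\le n$, we determine the worst weighted ratio to within $1/2$ (Theorems 1 and 2). We then give a bound within $H(n)/4$ of $B(n)$ that holds for every $n$ (Theorem 4). We also show that the leading term $n/4$ persists if each column meets at most $n-1$ *earlier* columns (Theorem 5).

Several of the tools come from elsewhere. The general scheme is randomized rounding with alteration, as in Srinivasan [15]. The separation of near-cliques from the rest of a graph follows Reed [13]. Lemma 1 is a standard form of pipage rounding [1], and our use of Hall's theorem is the expansion argument of Thomassé [16]. Rounding by thresholds, and examples with graded weights, appear in [12] and [2]. Hof et al. [9] use the inequality $q(1-q)\le1/4$ to bound a different parameter of a set system on $n$ elements by $n/4$.

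Let $V$ be the set of columns. We identify each row, and each cover, with the set of columns in which it has a 1. Every row is then a clique of $G(A)$. We write $N[j]$ for the set consisting of $j$ and its neighbors, $\omega(U)$ for the size of a largest clique in $U\subseteq V$, and $y(U)=\sum_{j\in U}y_j$. Let

$$\mathcal L^n=\{A\mid |N[j]|\le n\text{ for all }j\in V\},\qquad \mathcal L^n(\omega)=\{A\in\mathcal L^n\mid\omega(V)\le\omega\}.$$

Fix a graph on $V$ and a vector $q\in[0,1]^V$. A *rounding* of $U\subseteq V$ is a random 0-1 vector $(\xi_j)_{j\in U}$ with $E\xi_j=1-q_j$. Column $j$ is *selected* if $\xi_j=0$, which happens with probability $q_j$. Define the *load* and the *clique load* of $U$ by

$$\ell(U)=\sum_{j\in U}q_j\xi_j,\qquad \ell^*(U)=\max\{\ell(Q)\mid Q\subseteq U,\ Q\text{ a clique}\}.$$

The function $\ell^*$ is subadditive, and $0\le\ell^*(U)\le\ell(U)\le|U|$. Every rounding satisfies $E\ell(U)=\sum_{j\in U}q_j(1-q_j)\le|U|/4$.

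We will use Hoeffding's inequality [8]: if $Y$ is a sum of at most $n$ independent random variables with values in $[0,1]$, then for $s>0$

$$\Pr(Y\ge EY+s)\le \exp(-2s^2/n),\qquad\Pr(Y\le EY-s)\le \exp(-2s^2/n). \tag{2}$$

<u>Lemma 1</u>. For every nonempty $U$ and every $r\in[0,1]^U$, there is a random 0-1 vector $\xi$ with $E\xi=r$ that always satisfies

$$\Big|\sum_{j\in U}q_j(\xi_j-r_j)\Big|\le\max_{j\in U}q_j.$$

<u>Proof</u>. Write $r$ as a convex combination of vertices of the polytope $\{y\in[0,1]^U\mid\sum q_jy_j=\sum q_jr_j\}$, and choose a vertex with the corresponding probabilities. It has at most one fractional component $y_j$. Replace that component by 1 with probability $y_j$, and by 0 otherwise. ‖

The next lemma measures how much is gained from columns that do not meet.

<u>Lemma 2</u>.

(a) Every set $U$ has a rounding with $E\ell^*(U)\le(|U|+2\omega(U))/12$.

(b) If $Z$ consists of 12 columns outside $N[v]$, then $Z\cup\{v\}$ has a rounding with $E\ell^*(Z\cup\{v\})\le3$.

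(c) If two nonadjacent columns $u,v$ are rounded independently, then $E\ell^*(\{u,v\})\le25/64$.

<u>Proof</u>. (a) Choose $t$ uniformly in $[0,1]$, and set $\xi_j=1$ if and only if $q_j<t$. Let $Q(t)$ be a clique of maximum load in $\{j\in U\mid q_j<t\}$, with ties broken by a fixed rule. Put

$$\lambda(t)=\begin{cases}0&0\le t\le1/2,\\ 2t-1&1/2\le t\le2/3,\\ t/2&2/3\le t\le1.\end{cases}$$

For $2/3\le s\le1$ we have $\int_0^s\lambda(t)\,dt=s^2/4-1/12$. In particular, $\int_0^1\lambda(t)\,dt=1/6$. Since $|Q(t)|\le\omega(U)$,

$$\ell^*(U)=\sum_{j\in Q(t)}q_j\le\omega(U)\lambda(t)+\sum_{j\in U:\,q_j<t}\max\{0,\,q_j-\lambda(t)\}.$$

Integration gives

$$E\ell^*(U)\le\frac{\omega(U)}6+\sum_{j\in U}\varphi(q_j),\qquad\text{where}\quad\varphi(y)=\int_y^1\max\{0,\,y-\lambda(t)\}\,dt.$$

It remains to check that $\varphi\le1/12$. For $y\le1/3$,

$$\varphi(y)=y\left(\frac12-y\right)+\frac{y^2}4=\frac1{12}-\frac34\left(y-\frac13\right)^2.$$

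For $1/3\le y\le1/2$ the integrand vanishes beyond $t=2y$, so $\varphi(y)=y^2-(y^2-1/12)=1/12$. For $y\ge1/2$ we have $\varphi(y)=y(1-y)-\int_y^1\lambda(t)\,dt$, and its derivative $1-2y+\lambda(y)$ is nonpositive.

(b) A clique in $Z\cup\{v\}$ is either $\{v\}$ or a subset of $Z$, so the clique load is at most $\max\{1,\ell(Z)\}$. Round $Z$ by Lemma 1 with $r_j=1-q_j$, and round $v$ independently. If $E\ell(Z)\ge2$, then $\ell(Z)\ge1$ always, and the expected clique load is at most $E\ell(Z)\le3$. Otherwise $\ell(Z)\le3$ always.

(c) Assume $q_u\le q_v$. The expectation is $q_v(1-q_v)+q_vq_u(1-q_u)\le q_v(5/4-q_v)\le25/64$. ‖

<u>Theorem 1</u>. There is a constant $n_0\ge10^5$ with the following property. For all integers $n\ge n_0$ and $(1-10^{-5})n\le\omega\le n$, every $A\in\mathcal L^n(\omega)$, and all positive costs,

$$\frac{z_C}{z_F}<\frac{n+2\omega+8}{12}. \tag{3}$$

<u>Proof</u>. Throughout, $n$ is sufficiently large. We call an event *unlikely* if its probability is at most $2\exp(-\kappa n)$, where $\kappa>0$ is a suitably small absolute constant. Put

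$$\beta=10^{-4},\qquad\mu=\frac{n+2\omega}{12},\qquad\alpha=\mu+\frac58.$$

The assumption on $\omega$ gives

$$\alpha>\mu\ge\frac n4-\frac{\beta n}{60}. \tag{4}$$

Let $x$ be an optimal fractional cover. Put every column with $\alpha x_j\ge1$ into the cover, at cost $c_j\le\alpha c_jx_j$, and delete these columns and the rows they cover. From now on $V$ denotes the remaining columns, with the graph induced on them by $G(A)$. Set $q_j=\alpha x_j<1$ for $j\in V$. Every remaining row $S$ is a clique with $q(S)\ge\alpha$, and in particular $|S|>\alpha>n/5$. Call a row *missed* if none of its columns is selected. A missed row has load at least $\alpha$.

We will construct a rounding of $V$ such that, for every $j\in V$,

$$\Pr(\text{some row containing }j\text{ is missed})\le n^{-2}. \tag{5}$$

This suffices. A row has at most $n$ columns, so it contains one with $x_j\ge1/n$. Add such a column from each missed row to the selected columns. By (5), any column $j$ is added with probability at most $x_j/n$. The resulting cover of the original problem has expected cost at most $(\alpha+1/n)z_F<(\mu+2/3)z_F$, which gives (3).

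We first partition $V$. Choose a maximal family of pairwise disjoint cliques, each of size at least $(1-\beta)n$, and call them *cores*. A column in a core $K$ has at most $\beta n$ neighbors outside $K$. Let $X_K$ be the set of columns outside $K$ that have at least $4n/5$ neighbors in $K$, and let $U_K=K\cup X_K$. Counting the edges leaving $K$ gives

$$|X_K|\le5\beta n/4. \tag{6}$$

No column of another core belongs to $X_K$, and no column has $4n/5$ neighbors in each of two cores. Hence the sets $U_K$ are pairwise disjoint. Let $V_0$ be the set of columns that lie in none of them. By maximality, all cliques in $V_0$ have size less than $(1-\beta)n$.

Next we show that each $U_K$ has a rounding with the following two properties:

(i) the event $\ell^*(U_K)\ge\alpha$ is unlikely;

(ii) there is a set $I\subseteq K$ with $|K\setminus I|\le n/50$ whose columns are rounded independently.

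Fix $K$. For $X\subseteq X_K$, let $\Gamma(X)$ be the set of columns of $K$ that are nonadjacent to at least one member of $X$. Choose $X_0\subseteq X_K$ to maximize $12|X_0|-|\Gamma(X_0)|$, and put

$$X_1=X_K\setminus X_0,\qquad K'=K\setminus\Gamma(X_0),\qquad W_0=X_0\cup\Gamma(X_0).$$

Comparing $X_0$ with the empty set gives $|\Gamma(X_0)|\le12|X_0|$. Comparing it with $X_0\cup X$ gives $|\Gamma(X)\cap K'|\ge12|X|$ for every $X\subseteq X_1$. By Hall's theorem, there are pairwise disjoint sets $Z_v\subseteq K'$, $v\in X_1$, each consisting of 12 columns nonadjacent to $v$. Let

$$W=W_0\cup\bigcup_{v\in X_1}(Z_v\cup\{v\}),\qquad L=K\setminus W.$$

Then $U_K$ is the disjoint union of $W$ and $L$. We have $|L|=|K'|-12|X_1|$, and $|W|\le13|X_K|\le17\beta n$ by (6).

The set $K'$ is nonempty, and each of its columns is adjacent to all other columns of $K'\cup W_0$. Therefore

$$|K'|+|W_0|\le n,\qquad|K'|+\omega(W_0)\le\omega. \tag{7}$$

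Round $W_0$ by Lemma 2(a), and each $Z_v\cup\{v\}$ by Lemma 2(b). Subadditivity and (7) give

$$E\ell^*(W)+\frac{|L|}4\le\frac{|W_0|+2\omega(W_0)}{12}+3|X_1|+\frac{|L|}4=\frac{|W_0|+2\omega(W_0)+3|K'|}{12}\le\mu. \tag{8}$$

It remains to round $L$ so as to control the fluctuations of the load. Call $j\in L$ *central* if $2/5\le q_j\le3/5$. If there are at least $\lceil150\beta n\rceil$ central columns, let $R$ consist of exactly that many of them. Otherwise let $R=\emptyset$. Round the columns of $I=L\setminus R$ independently of each other and of $W$. Since $|K\setminus I|\le167\beta n+1\le n/50$, property (ii) holds. Put

$$Y=\ell^*(W)+\ell(I),\qquad D=Y-EY.$$

The first term of $Y$ lies in $[0,17\beta n]$, and (2) applies to the second. Hence the event $|D|>18\beta n$ is unlikely.

Suppose $R=\emptyset$. Then at least $n/2$ columns of $L$ are not central, and each of these has $q_j(1-q_j)\le1/4-1/100$. By (8), $EY\le\mu-n/200$. Whenever $|D|\le18\beta n$, we therefore have $\ell^*(U_K)\le Y<\mu$. This proves (i) in this case.

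Suppose $R\ne\emptyset$. Let $D'=D$ if $|D|\le18\beta n$, and $D'=0$ otherwise, and put $\eta=ED'$. Since $ED=0$ and $|D|\le|U_K|\le2n$, we have $|\eta|\le4n\exp(-\kappa n)<1/40$. Given the outcome on $W\cup I$, define

$$r_j=1-q_j-\frac{D'-\eta}{q(R)},\qquad j\in R.$$

Since $q(R)\ge60\beta n$ and $|D'-\eta|\le24\beta n$, the last term has absolute value at most $2/5$. Thus $r_j\in[0,1]$, and we may round $R$ by Lemma 1 with these conditional means. As $Er_j=1-q_j$, the result is a rounding of $U_K$. Lemma 1 gives

$$\ell(R)\le\sum_{j\in R}q_jr_j+\frac35\le\frac{|R|}4-D'+\eta+\frac35.$$

Whenever $|D|\le18\beta n$, the terms $D$ and $D'$ cancel, and (8) yields

$$\ell^*(U_K)\le Y+\ell(R)\le EY+\frac{|R|}4+\eta+\frac35\le\mu+\eta+\frac35<\alpha.$$

This proves (i) in the second case as well.

Finally, we round each $U_K$ as above, round the columns of $V_0$ independently, and verify (5). Besides the events in (i), we need two further kinds of unlikely events.

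For a core $K$ and a column $v\notin U_K$, the event

$$\ell(K\cap N[v])\ge0.24\,n \tag{9}$$

is unlikely. Indeed, $|K\cap N[v]|<4n/5$, so $E\ell(I\cap N[v])<n/5$. The columns of $K\setminus I$ contribute at most $0.02\,n$ to the load, and (2) applies to the rest.

For $v\in V_0$, the event

$$\ell^*(V_0\cap N[v])\ge\alpha \tag{10}$$

is also unlikely. To see this, choose a maximal family of disjoint nonadjacent pairs in $V_0\cap N[v]$. The unpaired columns form a clique, of size $s<(1-\beta)n$. The left side of (10) is at most the sum of the clique loads of the pairs and the loads of the unpaired columns. These are at most $n$ independent variables in $[0,1]$. By Lemma 2(c), their total expectation is at most

$$\frac s4+\frac{25}{128}(n-s)\le\frac n4-\frac{7\beta n}{128}<\alpha-\frac{\beta n}{30},$$

where the last step uses (4). Again (2) applies.

Now let $S$ be a missed row containing $j$. Suppose first that $S$ intersects a core $K$. If $S\subseteq U_K$, the event in (i) occurs. Otherwise $S$ contains a column $v\notin U_K$, which has a neighbor in $K$. Since $S$ is a clique, $|S\setminus K|\le\beta n$ and $S\cap K\subseteq N[v]$. Hence $\ell(K\cap N[v])\ge\alpha-\beta n$, and (9) occurs.

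Suppose instead that $S$ intersects no core. If $S$ contained a column $v$ of some $X_K$, we would have $|S|\le|N[v]\setminus K|\le n/5$, which is impossible. Hence $S\subseteq V_0$, and (10) occurs with $v=j$.

For fixed $j$, at most $n$ cores intersect $N[j]$, and each of them has at most $n^2$ neighbors outside it. The event in (5) is thus contained in a union of at most $n^3+n+1$ unlikely events. This proves (5) for large $n$. ‖

The bound (3) cannot be lowered by more than $1/2$. In particular, its coefficients of $n$ and $\omega$ are exact.

<u>Theorem 2</u>. For all positive integers $n,\omega$ with $n/2\le\omega\le n$, there are a matrix $A\in\mathcal L^n(\omega)$ and positive costs for which

$$\frac{z_C}{z_F}\ge\frac{n+2\omega+2}{12}.$$

<u>Proof</u>. From the complete graph on $n$ columns, remove $n-\omega$ disjoint edges $u_iv_i$. The resulting graph has clique number $\omega$. Give each $u_i$ weight 2 and cost 2, each $v_i$ weight 4 and cost 2, and every other column weight 3 and cost 3. The total cost is $s=n+2\omega$, and the weights $w_j$ satisfy $\sum c_jw_j=3s$.

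Let $k=\lceil s/2\rceil$, and let the rows of $A$ be all cliques of weight at least $k$. There is such a clique, since deleting all the $u_i$ leaves one of weight $s$. The vector $w/k$ is a fractional cover, so $z_F\le3s/k$.

Let $J$ be the complement of a cover. Deleting $u_i$ from $J$ whenever both $u_i$ and $v_i$ lie in $J$ leaves a clique of weight at least $c(J)$. This clique is not a row, so $c(J)\le k-1$. Hence $z_C\ge s-k+1$, and

$$\frac{z_C}{z_F}\ge\frac{k(s-k+1)}{3s}\ge\frac{s+2}{12}.\quad\|$$

We can now answer the question posed above. By the *blocks* of $A$ we mean the submatrices corresponding to the connected components of $G(A)$. Zero columns affect neither optimum, and we discard them.

<u>Theorem 3</u>. For $n\ge n_0$, every unweighted problem with $A\in\mathcal L^n$ satisfies

$$\frac{z_C}{z_F}\le\frac1n\left\lfloor\frac{n+1}2\right\rfloor\left\lceil\frac{n+1}2\right\rceil. \tag{11}$$

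Equality holds if and only if every block has exactly $n$ columns, and its inclusionwise minimal rows are all the $k$-subsets of these columns, for some $k\in\{\lfloor\frac{n+1}2\rfloor,\lceil\frac{n+1}2\rceil\}$.

<u>Proof</u>. Both optima are additive over the blocks, so we may assume that $G(A)$ is connected. If it has no clique of size $n$, Theorem 1 with $\omega=n-1$ gives

$$\frac{z_C}{z_F}<\frac{3n+6}{12}=\frac{n+2}4\le B(n).$$

Otherwise it has a clique of size $n$. The columns of this clique have no further neighbors, so $A$ has exactly $n$ columns, and (11) is Balas's inequality (1).

To identify the cases of equality, put $k=n-z_C+1$. As in [3], every $k$-set $S$ contains a row, because its complement is too small to be a cover. An optimal fractional cover therefore has $x(S)\ge1$ for all such $S$. Averaging gives $z_F\ge n/k$, and hence $z_C/z_F\le k(n-k+1)/n$.

Equality in (11) thus forces $k$ to have one of the stated values, and $x(S)=1$ for every $k$-set $S$. Since $k<n$, all $x_j$ then equal $1/k$. No row can have fewer than $k$ columns, so the minimal rows are exactly the $k$-sets. Conversely, such a matrix has $z_C=n-k+1$ and $z_F=n/k$. ‖

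The constant $n_0$ supplied by our proof is very large. The following bound has no restriction on $n$, and charges each column according to its own number of neighbors. Let

$$b(k)=\frac{k+2+H(k)}4.$$

<u>Theorem 4</u>. For any $A$, any positive costs and any fractional cover $x$,

$$z_C\le\sum_{j\in V}b(|N[j]|)\,c_jx_j. \tag{12}$$

In particular, $z_C/z_F\le B(n)+H(n)/4$ for every $n$ and every $A\in\mathcal L^n$.

<u>Proof</u>. We prove (12), by induction on $|V|$, for any graph on $V$ in which every row is a clique. If there are no rows, there is nothing to prove. Otherwise choose $v$ with $|N[v]|$ as large as possible, say $|N[v]|=n$, and put $t=b(n)x_v$. Define

$$\Phi_0=\sum_{j\notin N[v]}b(|N[j]|)\,c_jx_j,\qquad\Phi_1=\sum_{j\in N[v]\setminus\{v\}}b(|N[j]|-1)\,c_jx_j.$$

If we select $v$ and delete it together with the rows it covers, the induction hypothesis gives

$$z_C\le c_v+\Phi_0+\Phi_1. \tag{13}$$

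This proves (12) if $t\ge1$.

If $t<1$, then $x_v<1$, since $b(n)\ge1$. Delete $v$ from every row, and divide $x_j$ by $1-x_v$ for every neighbor $j$ of $v$. The result is a fractional cover of the reduced matrix, so

$$z_C\le\Phi_0+\frac{\Phi_1}{1-x_v}. \tag{14}$$

Adding $t$ times (13) to $1-t$ times (14), we obtain

$$z_C\le b(n)c_vx_v+\Phi_0+\left(1+\frac{x_v(1-t)}{1-x_v}\right)\Phi_1.$$

It now suffices to show that $x_v(1-t)/(1-x_v)\le\theta$ for each $2\le k\le n$, where $\theta=b(k)/b(k-1)-1$. This inequality can be written as

$$b(n)x_v^2-(1+\theta)x_v+\theta\ge0.$$

As $b(n)\ge b(k)$, it follows from $(1+\theta)^2\le4b(k)\theta$, that is, from

$$b(k)\le4b(k-1)\big(b(k)-b(k-1)\big).$$

Since $4(b(k)-b(k-1))=1+1/k$, the last inequality reduces to $4b(k-1)\ge k+1$, which holds by the definition of $b$. ‖

Taking at each step the alternative with the smaller bound turns this proof into a deterministic polynomial time rounding procedure.

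Our last result concerns matrices in which a column may meet arbitrarily many others. It applies, for instance, when $G(A)$ has treewidth at most $n-1$, and when each row lies within $n$ consecutive columns.

<u>Theorem 5</u>. Let $n\ge2$, and suppose the columns can be ordered so that each meets at most $n-1$ earlier ones. Then for all positive costs,

$$\frac{z_C}{z_F}\le\frac n4+\sqrt{n\ln n}+3. \tag{15}$$

<u>Proof</u>. Put $s=n/4+\sqrt{n\ln n}$ and $\alpha=sn/(n-1)$. Since $s\le(\frac12+\sqrt2)(n-1)$, we have $\alpha\le s+2$. Let $x$ be an optimal fractional cover, and let $V'=\{j\mid x_j\ge n^{-2}\}$. The last column of a row meets all its other columns, so every row $S$ has at most $n$ columns. Hence $x(S\cap V')\ge1-1/n$.

Set $q_j=\min\{1,\alpha x_j\}$ on $V'$ and $q_j=0$ elsewhere, and round all columns independently. Let $N^-[j]$ consist of $j$ and its earlier neighbors. Add to the selected columns every $j\in V'$ with $\ell(N^-[j])\ge s$. By (2), such a column is added with probability at most $n^{-2}\le x_j$.

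If a row $S$ was missed, then all its columns have $q_j<1$, so $\ell(S\cap V')=\alpha x(S\cap V')\ge s$. The last column of $S\cap V'$ is therefore added. We thus obtain a cover of expected cost at most $(\alpha+1)z_F$. ‖

Balas's matrices show that the term $n/4$ in (15) is best possible. The hypothesis of Theorem 5 implies that $G(A)$ is $n$-colorable, but by [2] it cannot be weakened to $n$-colorability, where the worst ratio approaches $n/2$. We do not know whether (11) holds for $n<n_0$. By Theorem 4, it can fail there by at most $H(n)/4$.
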